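# Broadcasting on Arbitrary Trees: An Exact Criterion for the Gaussian Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—A uniform bit is sent from the root of a tree through binary symmetric channels and is estimated from the boundary. Yu and Polyanskiy showed that, on the infinite $d$-ary tree, the normalized log-likelihood ratio (LLR) becomes Gaussian as the noise approaches the reconstruction threshold. We find a necessary and sufficient condition for this limit. It covers all finite trees, and all locally finite infinite trees on which reconstruction is possible, with edge-dependent noise. The limit is standard Gaussian exactly when no path from the root carries a non-vanishing share of the energy of an associated electrical current. We also determine, up to absolute constants, the error of the Gaussian approximation to the posterior mean over smooth test functions. Under a second electrical condition, the variance is asymptotic to an effective conductance. On Galton–Watson trees satisfying the $L\log L$ condition, the near-critical LLR is asymptotically Gaussian given the tree, and a Gaussian scale mixture on average. When the offspring variance is finite, we obtain the leading constants of the mutual information and the error probability throughout the critical window.**

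## I. Introduction

Let $T$ be a finite tree with root $0$, and let $X_0$ be a uniform bit. Every other vertex $v$ receives a bit $X_v$ from its parent $v^-$ through an independent binary symmetric channel (BSC) with crossover probability $\delta_v\in(0,\frac12)$. Put $\theta_v=1-2\delta_v$ and $\sigma_v=(-1)^{X_v}$. The leaves are observed, and we write

$$R=\ln\frac{\mathbb P[\text{leaves}\mid X_0=0]}{\mathbb P[\text{leaves}\mid X_0=1]},\qquad M=\mathbb E[\sigma_0\mid\text{leaves}]=\tanh\frac R2,\qquad x=\mathbb E[M^2].$$

Let $I$ be the mutual information between the root and the leaves, and let $P$ be the least error probability for estimating $X_0$. Expectation given $X_0=0$ is denoted by $\mathbb E_+$. The law of $M$ is even, and $\mathbb E_+f(M)=\mathbb E[(1+M)f(M)]$.

On the infinite $d$-ary tree with constant noise, reconstruction is possible iff $d\theta^2>1$ [2], [3]. Let $\tau$ be the distance of $\delta$ below this threshold. Jain, Koehler, Liu and Mossel [4] proved that $M/\sqrt x$ approaches a Gaussian in Wasserstein distance as $\tau\to0^+$. Yu and Polyanskiy [1] proved that, for fixed $d$,

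$$\mathbb E_+[e^{zR/\sqrt\tau}]\to e^{\sigma^2z^2/2},\qquad \sigma^2=\frac{16d\sqrt d}{d-1},\tag{1}$$

locally uniformly in $z\in\mathbb C$, which settled conjectures from [5]. Their theorem covers every non-trivial symmetric fixed point of belief propagation (BP). They later showed that there is only one [6].

For general trees, the known results concern the size of $x$. Evans, Kenyon, Peres and Schulman [7] bounded it below by an effective conductance, and Pemantle and Peres [8] gave a capacity criterion for reconstruction. Information percolation [9], [10], together with a bound of Lyons [11], shows that the lower bound is correct within a factor of two. We are not aware of an earlier criterion for Gaussianity on general trees. We give an exact one, with matching error bounds, and we give a condition under which the factor of two disappears.

### A. The electrical network

We use the network of [7], with an extra unit resistor above the root. Let $\Theta_v$ be the product of the $\theta$'s along the path from $0$ to $v$. The edge above $v$ has resistance

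$$\rho_v=\Theta_v^{-2}-\Theta_{v^-}^{-2},\qquad \rho_0=1.$$

Let $i_v$ be the current in this edge when a unit current flows from the root to the leaves, so that $i_0=1$. The effective conductance and the normalized energy are

$$\ell=\Big(\sum_v\rho_vi_v^2\Big)^{-1},\qquad \nu(v)=\ell\rho_vi_v^2 .$$

Thus $\nu$ is a probability measure on the vertices, and $\nu(0)=\ell$. Let $\ell_v$ be the value of $\ell$ for the subtree rooted at $v$.

**Definition 1.** Draw two vertices independently from $\nu$. Let $\Lambda$ be the probability that they lie on a common path from the root. Let $\nu^*$ be the supremum of the $\nu$-masses of such paths, and let $\eta=\sum_v\nu(v)\ell_v$.

Directly from the definition,

$$\ell\le\Lambda\le1,\qquad (\nu^*)^2\le\Lambda\le2\nu^*.\tag{2}$$

For an infinite, locally finite tree, we apply these definitions to the union of the paths from the root to level $h$ and let $h\to\infty$. Then $M$ converges as a backward martingale, $R$ stays bounded, and $\ell$ decreases to a limit. Suppose this limit is positive, which by Lemma 1 means that reconstruction is possible. Then the currents and their total energy converge to those of the unit current to infinity [13, Ch. 2]. By Scheffé's lemma $\nu$ converges in total variation, so $\Lambda$ and $\eta$ converge too. It therefore suffices to prove our inequalities for finite trees.

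### B. BP recursion

As in [12], we build every finite tree from single vertices, for which $x=\ell=\Lambda=1$, by two operations.

A *series step* places a new root above the old one, joined to it by an edge with parameter $\theta$. It replaces $M$ by $\theta M$.

A *parallel step* identifies the roots of two trees $T_1,T_2$, each with at least one edge. Subscripts $1,2$ refer to these trees, and $s=x_1+x_2$. If $a,b$ are independent with the laws of $M_1,M_2$, then Bayes' rule gives

$$\mathbb Ef(M)=\mathbb E\Big[(1+ab)f\Big(\frac{a+b}{1+ab}\Big)\Big].\tag{3}$$

Inductions over trees are on the number of edges.

## II. Main Results

Throughout, $G\sim\mathcal N(0,1)$, and $C$ is an absolute constant that may change from line to line. Theorems 1 and 2 and Corollary 1 apply to every finite tree with at least one edge, and to every locally finite infinite tree with $\ell>0$.

**Theorem 1.** *Let $A=R/(2\sqrt x)$.*

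*(a) We have*

$$\frac{\Lambda}{48}\le3-\frac{\mathbb E[M^4]}{x^2}\le C\Lambda.\tag{4}$$

*Moreover, if $r\ge0$ and a $C^4$ function $\phi:\mathbb R\to\mathbb C$ satisfies $|\phi^{(4)}(t)|\le\cosh rt$, then*

$$|\mathbb E\phi(M/\sqrt x)-\mathbb E\phi(G)|\le Ce^{9r^2}\Lambda.\tag{5}$$

*(b) If $\ell<\frac18$, then for all $z\in\mathbb C$ we have $|\mathbb E_+e^{zA}|\le Ce^{20(\Re z)^2}$ and*

$$\big|\mathbb E_+e^{zA}-e^{z\sqrt x+z^2/2}\big|\le Ce^{C|z|^2}\Lambda.\tag{6}$$

*(c) For any sequence of trees and noise parameters, the following are equivalent:*

1. *$\Lambda\to0$, or equivalently $\nu^*\to0$;*
2. *$\mathbb E_+e^{zA}\to e^{z^2/2}$ locally uniformly on $\mathbb C$;*
3. *given $X_0=0$, $A$ converges in distribution to $G$.*

By (4), the order $\Lambda$ in (5) is attained on every tree. Inequality (6) compares $R$ with $\mathcal N(2x,4x)$. It is therefore an error bound for the $\mathcal N(\mu,2\mu)$ approximation discussed in [1].

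The next theorem identifies the variance.

**Theorem 2.** *We have $\ell\le x\le\ell(1+44\eta)$. On a finite tree, the linear estimator $L=\ell\sum_{w\text{ leaf}}i_w\sigma_w/\Theta_w$ of [7] satisfies*

$$\mathbb E[(M-L)^2]=x-\ell\le44\,\ell\eta .$$

**Corollary 1** (First-Order Approximations). *With absolute implied constants,*

$$I=\frac x2+O(x^2),\qquad P=\frac12-\sqrt{\frac x{2\pi}}\,\big(1+O(\Lambda^{1/4})\big).$$

*In particular, if $\Lambda\to0$ and $\eta\to0$, then $I\sim\ell/2$ and $\frac12-P\sim\sqrt{\ell/(2\pi)}$.*

*Remark 1.* On the infinite $d$-ary tree with $\lambda=d\theta^2>1$, a vertex $v$ at level $j\ge1$ has $i_v=d^{-j}$. Hence

$$\ell=\frac{\lambda-1}{\lambda-\theta^2},\qquad \nu(v)=\ell(1-\theta^2)(d\lambda)^{-j}.$$

It follows that $\eta=\ell$ and $\ell\le\Lambda\le4\ell$. For fixed $d$, Theorem 2 gives $4x=\sigma^2\tau+O(\tau^2)$, so Theorem 1 contains (1). The error is of order $\ell$, uniformly in $d$. For fixed $d$, this order agrees with the cumulant estimates announced in [1].

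*Remark 2.* Vanishing information does not by itself give a Gaussian limit. Take any finite tree with small conductance $\ell$, and attach to its root one more leaf with $\theta^2=\ell$. The current splits equally between the old tree and the new leaf, so $\nu^*\ge\frac12$.

Galton–Watson trees are treated in Section IV.

## III. Proof of the Gaussian Criterion

Put $Y=\ell^2\Lambda$. When $\ell$ is small, a parallel step increases $Y$ by an amount of order $\ell_1\ell_2\ell$ over $Y_1+Y_2$. We will see that the nonlinearity in (3) has an effect of the same order.

### A. Series and parallel rules

Define $\psi(t_1,t_2)=(t_1+t_2-2t_1t_2)/(1-t_1t_2)$ on $[0,1)^2$. This function is increasing and convex in each variable, and

$$\frac\psi{1-\psi}=\frac{t_1}{1-t_1}+\frac{t_2}{1-t_2},\qquad \psi=t_1+t_2-t_1t_2(2-\psi).\tag{7}$$

A series step replaces $\ell$ by $\theta^2\ell$. The mass $\ell$ of the old root is divided into $\theta^2\ell$ at the new root and $(1-\theta^2)\ell$ at the old one. All other masses are unchanged. So $\Lambda$ is unchanged, and $Y$ becomes $\theta^4Y$.

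In a parallel step, the conductances $\ell_j/(1-\ell_j)$ below the root add. Thus $\ell=\psi(\ell_1,\ell_2)$ and $\ell_1+\ell_2\le\ell/(1-\ell)$. Let $p$ and $q=1-p$ be the currents entering $T_1$ and $T_2$, and set $\alpha=1-q\ell$ and $\beta=1-p\ell$. Then

$$\alpha\ell_1=p\ell,\quad\beta\ell_2=q\ell,\quad1-\alpha\le\ell_2,\quad1-\beta\le\ell_1,\quad\alpha\beta\ge1-\ell.\tag{8}$$

Away from the root, $\nu=\alpha p\,\nu_1$ on $T_1$ and $\nu=\beta q\,\nu_2$ on $T_2$. These two parts have masses $p(1-\ell)$ and $q(1-\ell)$.

**Proposition 1.** *In a parallel step, $Y\le Y_1+Y_2+6\ell_1\ell_2\ell$. If $\ell\le\frac1{16}$, then also $Y\ge Y_1+Y_2+\ell_1\ell_2\ell$.*

*Proof.* Counting the pairs that do not lie on a common path from the root gives

$$1-\Lambda=(\alpha p)^2(1-\Lambda_1)+(\beta q)^2(1-\Lambda_2)+2pq(1-\ell)^2.$$

Rearranging and using (8), we get

$$Y=\alpha^4Y_1+\beta^4Y_2+\alpha\beta\,\ell_1\ell_2\ell\,(6-2\ell-2pq\ell).$$

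This gives the upper bound. For the lower bound, note that $(1-\alpha^4)Y_1\le4\ell_2\ell_1^2$, and similarly for $T_2$. Hence

$$Y-Y_1-Y_2\ge\ell_1\ell_2\ell\Big[(1-\ell)\big(6-\tfrac52\ell\big)-\frac4{1-\ell}\Big].$$

The bracket exceeds $1$ when $\ell\le\frac1{16}$. □

We next compare $M$ with the independent sum $a+b$. A comparison of this kind, in Wasserstein distance, was used in [4].

**Proposition 2.** *In a parallel step, $\mathbb EM^{2n}\le\mathbb E(a+b)^{2n}$ for all $n\ge1$. If $\phi\in C^2$ is even and $|\phi''(t)|\le\frac12t^2\cosh rt$, then*

$$|\mathbb E\phi(M)-\mathbb E\phi(a+b)|\le\tfrac12\mathbb E\big[a^2b^2(a^2+b^2)e^{r|a|+r|b|}\big].$$

*Proof.* We condition on $|a|$ and $|b|$ in (3). For numbers $a,b\in[0,1)$ and any even $\phi\in C^2$, differentiate $\frac12\sum_\pm(1\pm t)\phi(\frac{a\pm b}{1\pm t})$ in $t$. This yields

$$\frac12\sum_\pm\Big[\phi(a\pm b)-(1\pm ab)\phi\Big(\frac{a\pm b}{1\pm ab}\Big)\Big]=\frac12\int_0^{ab}\!\!\int_{|a-b|/(1-t)}^{(a+b)/(1+t)}\xi\phi''(\xi)\,d\xi\,dt.$$

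For $t\le ab$, the inner limits are in increasing order and lie in $[|a-b|,a+b]$. So the right side is non-negative for $\phi(t)=t^{2n}$. Under the stated bound on $\phi''$, its modulus is at most

$$\frac{ab}{16}\big[(a+b)^4-(a-b)^4\big]e^{r(a+b)}=\tfrac12a^2b^2(a^2+b^2)e^{r(a+b)}.\qquad\square$$

### B. Bounds on moments

The first lemma is known [7], [9]–[11]. We include a proof because we need its intermediate steps.

**Lemma 1.** *We have $\ell\le x\le2\ell$.*

*Proof.* A series step multiplies both $x$ and $\ell$ by $\theta^2$. In a parallel step, averaging (3) over signs gives $x=\mathbb E\psi(a^2,b^2)$. By Jensen's inequality and (7),

$$x\ge\psi(x_1,x_2)\ge\max(x_1,x_2),\qquad x=s-2x_1x_2+\mathbb E[a^2b^2\psi(a^2,b^2)].\tag{9}$$

So $x\ge\ell$ by induction. The upper bound is trivial if $\ell\ge\frac12$. Otherwise, by induction,

$$x\le x_1+x_2-x_1x_2\le2\ell_1+2\ell_2-4\ell_1\ell_2\le2\ell.\qquad\square$$

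**Lemma 2.** *Let $y=\mathbb EM^4$ and $\kappa=3x^2-y$. Then $\kappa\ge Y/12$.*

*Proof.* If $x>\frac38$, then $\kappa\ge3x^2-x\ge x^2/3\ge Y/3$. A series step multiplies both $\kappa$ and $Y$ by $\theta^4$. It remains to treat a parallel step with $x\le\frac38$.

Write $u=x_1$ and $w=x_2$. By (9), $s\le\frac34$ and $s-s^2/2\le\frac38$. Hence $s\le\frac12$.

We first bound $y$. Put $S=a^2+b^2$ and $t=|ab|$, so that $2t\le S\le1+t^2$. We claim that

$$\frac12\sum_\pm\frac{(S\pm2t)^2}{(1\pm t)^3}\le S^2+4t^2-6St^2+5t^4.\tag{10}$$

The left side minus the right side is convex in $S$, so it suffices to check the endpoints. At $S=1+t^2$ both sides equal $1$. At $S=2t$ the right side exceeds the left by

$$t^3(1-t)(12+5t-8t^2-5t^3)/(1+t)^3\ge0.$$

This proves (10). By (3), its left side has expectation $y$. Therefore

$$y\le y_1+y_2+6uw-6(wy_1+uy_2)+5y_1y_2.$$

Combining this with $x\ge s-2uw\ge0$ gives $\kappa\ge\Phi(\kappa_1,\kappa_2)$, where

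$$\begin{aligned}\Phi(k_1,k_2)={}&k_1+k_2+6w(3u^2-k_1)+6u(3w^2-k_2)\\&-5(3u^2-k_1)(3w^2-k_2)-12suw+12u^2w^2.\end{aligned}$$

We show that $\Phi\ge suw$ on the rectangle $[0,2u^2]\times[0,2w^2]$. Since $\Phi$ is affine in each variable, it suffices to check the corners. Using $s\le\frac12$, $uw\le s/8$ and $2uw\le u^2+w^2$, we find

$$\begin{aligned}\Phi(0,0)-suw&=uw(5s-33uw)\ge0,\\ \Phi(2u^2,0)-suw&=u(2u-7uw+5w^2-3uw^2)\ge u(2u-\tfrac72u^2)\ge0,\\ \Phi(2u^2,2w^2)-suw&=2(u^2+w^2)-7suw+7u^2w^2\ge0.\end{aligned}$$

The fourth corner is symmetric to the second.

On the rectangle we also have $\partial_1\Phi\ge1-6w$ and $\partial_2\Phi\ge1-6u$. By induction and Jensen's inequality, $Y_j/12\le\kappa_j\le2x_j^2$. Since $Y_j\le x_j^2$, it follows that

$$\begin{aligned}\kappa&\ge\Phi\Big(\kappa_1-\frac{Y_1}{12},\kappa_2-\frac{Y_2}{12}\Big)+\frac{(1-6w)Y_1+(1-6u)Y_2}{12}\\&\ge\frac{Y_1+Y_2+6suw}{12}.\end{aligned}$$

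As $\ell_1\ell_2\ell\le suw$, Proposition 1 completes the proof. □

In particular $y\le3x^2$ on every tree. Since $\psi(t_1,t_2)\le t_1+t_2$, (9) now gives

$$s-2x_1x_2\le x\le s-2x_1x_2+3x_1x_2s.\tag{11}$$

### C. Subgaussianity of $M$ and $R$

Exponential moment bounds on regular trees appear in [14] for linear estimators and in [1] for the LLR. The following two hold on general trees, with absolute constants.

**Lemma 3.** *For $n\ge1$, $\mathbb EM^{2n}\le4^{n-1}(2n-1)!!\,x^n$. Consequently, $\mathbb Ee^{tM}\le e^{2xt^2}$ for all real $t$.*

*Proof.* We may take $n\ge2$. Induction on $n$, using $(1+1/n)^n\le3$, shows that $(2n-1)!!\ge(2n/3)^{n-1}$. So if $nx\ge\frac38$, the claim follows from $\mathbb EM^{2n}\le x$. Series steps preserve the claim.

Consider a parallel step with $nx<\frac38$, so that $ns<\frac34$. We apply Proposition 2, the induction hypothesis, and the identity

$$\binom{2n}{2j}(2j-1)!!\,(2n-2j-1)!!=\binom nj(2n-1)!!.$$

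Together they give

$$\frac{\mathbb EM^{2n}}{4^{n-1}(2n-1)!!}\le s^n-\frac34(s^n-x_1^n-x_2^n)\le s^n-\frac32x_1x_2s^{n-2},$$

where we used $x_1^n+x_2^n\le(x_1^2+x_2^2)s^{n-2}$. On the other hand,

$$x^n\ge(s-2x_1x_2)^n\ge s^n-2nx_1x_2s^{n-1}\ge s^n-\tfrac32x_1x_2s^{n-2}.$$

This proves the moment bound. Summing the exponential series proves the last assertion. □

**Lemma 4.** *If $\ell\le\frac18$ and $t\ge0$, then $\mathbb E_+e^{t|R|}\le2e^{40\ell(1+t)^2}$.*

*Proof.* By Rayleigh monotonicity, every leaf $w$ has $\Theta_w^2\le\ell<\frac14$. Subdividing an edge into two BSCs in series changes neither $R$ nor $\ell$. We may therefore assume that every path from the root to a leaf meets $\Pi=\{v:\Theta_v=\frac12\}$.

Let $\Sigma=\sum_{v\in\Pi}\ell_v$. Consider the unit flow $f$ that sends $\ell_v/\Sigma$ to each $v\in\Pi$ and continues below $v$ as a multiple of the current there. Its energy down to $\Pi$ is at most $\sum\rho_uf_u=4$. Its energy below $\Pi$ is at most $\sum_{v\in\Pi}(\ell_v/\Sigma)^2\cdot4/\ell_v=4/\Sigma$. Thomson's principle gives $1/\ell\le4+4/\Sigma$, and so $\Sigma\le8\ell$.

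We now use the stringy tree lemma of [7], in the form of [6, Theorem 8]. Place several conditionally independent symmetric observations of a bit behind one common BSC. The lemma states that this channel is a degraded version of the one in which each observation has its own independent copy of the BSC.

Apply the lemma repeatedly from the root down. It shows that $T$ is a degraded version of the tree in which each $v\in\Pi$, with its subtree, is joined directly to the root by an edge with $\theta=\frac12$. Since $u\mapsto u^{1+t}$ is convex, degradation cannot increase $\mathbb E_+e^{tR}$. Hence

$$\mathbb E_+e^{tR}\le\prod_{v\in\Pi}\mathbb E_+e^{tR'_v},\qquad R'_v=2\tanh^{-1}(M_v/2),$$

where $M_v$ is the posterior mean for the subtree at $v$. Since $|R'_v|\le|M_v|\ln3$, Lemmas 1 and 3 give

$$\mathbb E_+e^{tR'_v}=\mathbb E\Big[\cosh tR'_v+\tanh\frac{R'_v}2\sinh tR'_v\Big]\le\mathbb E\cosh\big((1+t)R'_v\big)\le e^{5\ell_v(1+t)^2}.$$

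Thus $\mathbb E_+e^{tR}\le e^{40\ell(1+t)^2}$. Finally, $\mathbb E_+e^{-tR}\le\mathbb E_+e^{tR}$, because the difference is $2\mathbb E[M\sinh tR]\ge0$. □

### D. Gaussian approximation

We use Lindeberg's replacement method in a weighted version of Zolotarev's metric of order four. Let $\mathcal F_r$ be the class of functions allowed in (5), and set

$$\zeta_r(T)=\sup_{\phi\in\mathcal F_r}|\mathbb E\phi(M)-\mathbb E\phi(\sqrt xG)|.$$

**Lemma 5.** *There is an absolute constant $C_0$ such that $\zeta_r(T)\le C_0Ye^{9\ell r^2}$ for all $r\ge0$.*

*Proof.* The two laws are even and have the same variance. We may therefore assume that $\phi$ is even and $\phi(0)=\phi''(0)=0$. Then $|\phi''(t)|\le\frac12t^2\cosh rt$ and $|\phi(t)|\le\frac1{24}t^4\cosh rt$.

By Lemma 3 and the Cauchy–Schwarz inequality,

$$\mathbb E[M^{2j}e^{r|M|}]\le Cx^je^{4xr^2},\qquad j=1,2.\tag{12}$$

The same bound holds for $\sqrt xG$. So $\zeta_r(T)\le C\ell^2e^{8\ell r^2}$. Since $\Lambda\ge\ell$, this proves the lemma when $\ell>\frac1{16}$.

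If $T'$ arises from $T$ by a series step, then $\zeta_r(T')\le\theta^4\zeta_{\theta r}(T)$. Hence series steps preserve the claim.

Now take a parallel step with $\ell\le\frac1{16}$. With $G_1,G_2$ independent standard Gaussians, make the successive replacements

$$M\ \to\ a+b\ \to\ \sqrt{x_1}G_1+b\ \to\ \sqrt{x_1}G_1+\sqrt{x_2}G_2\ \to\ \sqrt xG.$$

By Proposition 2 and (12), the first replacement changes the expectation of $\phi$ by at most $Cx_1x_2s\,e^{4sr^2}$. The last one obeys the same bound. Indeed, $0\le s-x\le2x_1x_2$, and for $t\le s$,

$$\Big|\frac d{dt}\mathbb E\phi(\sqrt tG)\Big|=\frac12|\mathbb E\phi''(\sqrt tG)|\le Cs\,e^{4sr^2}.$$

For the second replacement, the fourth derivative of $t\mapsto\mathbb E\phi(t+b)$ is bounded by $\cosh(rt)\,\mathbb E\cosh(rb)\le e^{2x_2r^2}\cosh rt$. So the change is at most $e^{2x_2r^2}\zeta_r(T_1)$. In the same way, the third change is at most $e^{2x_1r^2}\zeta_r(T_2)$.

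It remains to compare exponents. We have $4s\le8\ell/(1-\ell)\le9\ell$. By (7), $\ell\ge\ell_1+\frac78\ell_2$, so $2x_2+9\ell_1\le9\ell$. The same holds with the indices exchanged. The induction hypothesis and Lemma 1 now give

$$\zeta_r(T)\le e^{9\ell r^2}\big[C_0(Y_1+Y_2)+C\ell_1\ell_2\ell\big],$$

where $C$ does not depend on $C_0$. Choose $C_0\ge C$ and apply Proposition 1. □

### E. Proofs of the Theorems and Corollary

*Proof of Theorem 1.* (a) Lemmas 1 and 2 give $\kappa/x^2\ge\ell^2\Lambda/(12x^2)\ge\Lambda/48$. For (5), apply Lemma 5 to $x^2\phi(\cdot/\sqrt x)\in\mathcal F_{r/\sqrt x}$ and use $\ell\le x$. Taking $\phi(t)=t^4/24$ gives the upper bound in (4).

(b) Lemma 4 with $t=r/(2\sqrt x)$ gives

$$\mathbb E_+e^{r|A|}\le2e^{10+20r^2},\qquad r\ge0.\tag{13}$$

This proves the first claim.

Let $B=M/\sqrt x=\tanh(\sqrt xA)/\sqrt x$. Then $|B|\le|A|$ and $|A-B|\le x|A|^3/3$. Therefore

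$$|e^{zA}-e^{zB}|\le2x|z|e^{(|z|+1)|A|}.$$

By (13), $|\mathbb E_+e^{zA}-\mathbb E_+e^{zB}|\le Cxe^{C|z|^2}$.

Next, $\mathbb E_+e^{zB}=\mathbb E\phi(B)$ for $\phi(t)=(1+\sqrt x\,t)e^{zt}$. This function satisfies $|\phi^{(4)}(t)|\le C(1+|z|)^4\cosh((1+|z|)t)$. By (5), $\mathbb E\phi(B)$ is within $Ce^{C|z|^2}\Lambda$ of

$$\mathbb E\phi(G)=(1+z\sqrt x)e^{z^2/2}.$$

This in turn is within $Cxe^{C|z|^2}$ of $e^{z\sqrt x+z^2/2}$. Since $x\le2\ell\le2\Lambda$, (6) follows.

(c) Condition 1 implies condition 2 by (2) and (6). Condition 2 implies condition 3 by Lévy's continuity theorem.

Assume condition 3. Note that $x=\mathbb E_+M=\mathbb E_+\tanh(\sqrt xA)$. So any limit point $x_*$ of $x$ satisfies $x_*=\mathbb E\tanh(\sqrt{x_*}G)=0$. Thus $x\to0$, and $B$ converges in distribution to $G$ given $X_0=0$.

The law of $|B|$ does not depend on $X_0$, and $\mathbb EB^8\le C$ by Lemma 3. Hence $\mathbb EB^4\to3$, and (4) forces $\Lambda\to0$. □

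*Proof of Theorem 2.* Put $\Delta=x-\ell\ge0$ and $Z=\ell(2\eta-\ell^2)$. The root contributes $\ell^2$ to $\eta$, so $\ell^3\le Z\le2\ell\eta$. We prove by induction that $\Delta\le22Z$.

If $\ell>\frac14$, then $\Delta\le\ell\le16Z$.

A series step lowers $\eta$ by $\theta^2(1-\theta^2)\ell^2$, where $\ell$ is the old conductance. It therefore raises $2\eta-\ell^2$ by $(1-\theta^2)^2\ell^2$. So $Z$ is multiplied by at least $\theta^2$, while $\Delta$ is multiplied by exactly $\theta^2$.

Take a parallel step with $\ell\le\frac14$. The description of $\nu$ after (8) gives

$$Z-\ell^3=\alpha^2(Z_1-\ell_1^3)+\beta^2(Z_2-\ell_2^3).$$

By (8), $\alpha^2\ell_1^3+\beta^2\ell_2^3\le(p^2+q^2)\ell^3$ and $2pq\ell^3=2\alpha\beta\ell_1\ell_2\ell$. Hence

$$Z\ge\alpha^2Z_1+\beta^2Z_2+\tfrac32\ell_1\ell_2\ell.$$

On the other hand, (7), (8), (11) and Lemma 1 give

$$\begin{aligned}\Delta&\le(1-2\ell_2)\Delta_1+(1-2\ell_1)\Delta_2+3x_1x_2s\\&\le\alpha^2\Delta_1+\beta^2\Delta_2+32\ell_1\ell_2\ell.\end{aligned}$$

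Since $22\cdot\frac32\ge32$, the induction is complete.

For leaves $w,w'$, the ratio $\mathbb E[\sigma_w\sigma_{w'}]/(\Theta_w\Theta_{w'})$ is the sum of $\rho_v$ over the vertices common to their paths from the root. So $\mathbb EL^2=\ell^2\sum_v\rho_vi_v^2=\ell$. Also $\mathbb E[LM]=\mathbb E[L\sigma_0]=\ell$. Hence $\mathbb E(M-L)^2=x-\ell$. □

*Proof of Corollary 1.* We have $I=\sum_{n\ge1}\mathbb EM^{2n}/(2n(2n-1))$. For $n\ge2$, $\mathbb EM^{2n}\le y\le3x^2$. This gives the first formula.

Also $P=\frac12(1-\mathbb E|M|)$. The function $t\mapsto\mathbb E|t+\epsilon G|$ is within $\epsilon$ of $|t|$, and its fourth derivative is bounded by $C\epsilon^{-3}$. Apply (5) with $r=0$ and $\epsilon=\Lambda^{1/4}$ to get the second formula. The last assertion follows from (2) and Theorem 2. □

## IV. Galton–Watson Trees Near Criticality

Fix an offspring variable $D$ with mean $d>1$ and $\mathbb E[D\ln^+D]<\infty$. Let $W_n$ be the size of level $n$ divided by $d^n$. By the Kesten–Stigum theorem [13], $W_n\to W$ in $L^1$, and $W>0$ almost surely on survival.

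All edges have the same parameter $\theta$, and $\lambda=d\theta^2$. The observer knows the tree and the bits at level $h$. If that level is empty, we set $R=x=\ell=Y=0$. A bar denotes the average over the tree.

We let $\lambda\to1$ and $h\to\infty$ at any relative speed. We also allow $h=\infty$ when $\lambda>1$, in which case $\ell>0$ almost surely on survival [7], [13].

**Theorem 3.** *In this limit, $x/\bar x\to W$ in $L^1$, and $\Lambda\to0$ in probability conditionally on survival. Averaged over the tree and given $X_0=0$, the variable $R/(2\sqrt{\bar x})$ converges in distribution to $\sqrt W\,G$, with $W$ and $G$ independent. Moreover,*

$$\bar I\sim\frac{\bar x}2,\qquad\frac12-\bar P\sim\mathbb E[\sqrt W]\sqrt{\frac{\bar x}{2\pi}}.$$

*If in addition $\mathbb ED^2<\infty$, then*

$$\bar x\sim\frac{d^2}{\mathbb E[D(D-1)]}\Big(\sum_{j=1}^h\lambda^{-j}\Big)^{-1}.\tag{14}$$

Analogues of $x/\bar x\to W$ and of (14) are known for conductances [15], [16]. Moment expansions of the type behind (14) are developed heuristically in [17] and rigorously in [18]. The point here is the limit law, which yields the error probability.

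*Remark 3.* Consider the symmetric two-community block model with edge probabilities $d(1\pm\theta)/n$. By [19] and [6], its optimal limiting accuracy is $1-\bar P$, with $D\sim\mathrm{Poisson}(d)$ and $h=\infty$. For fixed $d>1$ and $\lambda\downarrow1$, this accuracy is therefore

$$\frac12+(1+o(1))\,\mathbb E[\sqrt W]\sqrt{\frac{\lambda-1}{2\pi}}.$$

*Proof of Theorem 3.* For the children $u$ of a vertex, put $t_u=\theta^2x_u$, $s=\sum_ut_u$ and $Q=\sum_{u\ne u'}t_ut_{u'}$. Attach the children one at a time. By (7), (9), (11) and Proposition 1, the quantities at that vertex satisfy

$$\frac s{1+s}\le x\le s,\qquad Q(1-3s)_+\le s-x\le Q,\qquad Y\le\theta^4\sum_uY_u+6s^3.\tag{15}$$

*Uniform integrability.* At depth $h$, let $\gamma_h=\ell/(1-\ell)$. Then $\gamma_1=D\theta^2/(1-\theta^2)$, and $\gamma_{h+1}$ is a sum of $D$ independent copies of $g(\gamma_h)$, where

$$g(t)=\frac{\theta^2t}{1+(1-\theta^2)t}.$$

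Jensen's inequality gives $1/\bar\gamma_h\ge(1-\theta^2)\sum_{j=1}^h\lambda^{-j}$. So $\bar x\le2\bar\gamma_h\to0$.

We use a convex-order argument, as in [20]. Let $V\ge0$ have a positive finite mean, and let $f$ be increasing and concave with $f(0)=0$. Then $f(V)/\mathbb Ef(V)$ is below $V/\mathbb EV$ in convex order. This holds because the two are increasing functions of $V$ with equal means, and the first crosses the second once, from above.

Convex order is preserved by independent sums and by mixtures. Induction on $h$ therefore shows that $\gamma_h/\bar\gamma_h$, and hence $\ell/\bar\ell$, is below $W_h$ in convex order. Thus $\mathbb E(\ell/\bar\ell-K)_+\le\mathbb E(W-K)_+$ for all $K$, and this persists for $h=\infty$. Since $x/\bar x\le2\ell/\bar\ell$,

$$\epsilon(K):=\sup_{\theta,h}\mathbb E\big[x/\bar x;\ x/\bar x>K\big]\to0\qquad(K\to\infty).$$

*The limit law.* Fix $n$. For $v$ at level $n$, put $\xi_v=x_v/\bar x_v$, and let $S=\theta^{2n}\sum_vx_v$. Then $\bar S\to0$, and $S/\bar S=d^{-n}\sum_v\xi_v$ is uniformly integrable.

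Every vertex above level $n$ has $s\le\theta^{-2n}S$. If $N$ is the number of these vertices, iterating (15) gives

$$\frac S{(1+\theta^{-2n}S)^n}\le x\le S,\qquad\frac Y{\bar S^2}\le\frac S{\bar S}\,d^{-n}\max_v\xi_v+\frac{6N\theta^{-6n}S^3}{\bar S^2}.$$

The first bound shows that $\mathbb E|x-S|=o(\bar S)$, so $\bar x\sim\bar S$. The last term of the second bound tends to zero in probability.

The $\xi_v$ are independent with mean one, and they are independent of the first $n$ levels. Truncating them at $K$ gives

$$\mathbb E|S/\bar S-W_n|\le Kd^{-n/2}+2\epsilon(K),\qquad\mathbb E\big[d^{-n}\max_v\xi_v\big]\le Kd^{-n}+\epsilon(K).$$

Take the limit in $(\lambda,h)$, then let $n\to\infty$, and then $K\to\infty$. We obtain $x/\bar x\to W$ in $L^1$ and $Y/\bar x^2\to0$ in probability. Since $\Lambda\le4Y/x^2$, it follows that $\Lambda\to0$ in probability on survival.

On extinction, $W=0$ and $R=0$ for large $h$. The limit law now follows from (6). The formulas for $\bar I$ and $\bar P$ follow from Corollary 1. Here the bounds $I\le x$ and $\frac12-P\le\sqrt x$ supply uniform integrability.

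*The constant.* Assume $\mathbb ED^2<\infty$, and put $c=\mathbb E[D(D-1)]/d^2$. Write $\bar x_j$ for $\bar x$ at depth $j$. At the root of the tree of depth $j+1$, we have $\mathbb Es=\lambda\bar x_j$ and $\mathbb EQ=c\lambda^2\bar x_j^2$.

The ratio $Q/\bar x_j^2$ is uniformly integrable. Indeed, it is a sum of $D(D-1)$ products of independent, uniformly integrable variables, and $\mathbb ED^2<\infty$. Also $s\to0$ in probability as $j\to\infty$ and $\lambda\to1$. So (15) gives $\bar x_{j+1}=\lambda\bar x_j-(c+o(1))\bar x_j^2$, that is,

$$\frac1{\bar x_{j+1}}=\frac1{\lambda\bar x_j}+c+o(1).$$

Given $\epsilon>0$, fix $n$ so that the error term has modulus at most $\epsilon$ for all $j\ge n$ and all $\lambda$ near $1$. Iterating gives

$$\frac1{\bar x_h}=\frac{\lambda^{n-h}}{\bar x_n}+(c+\epsilon')\sum_{j=0}^{h-n-1}\lambda^{-j},\qquad|\epsilon'|\le\epsilon.$$

For $\lambda>1$ this remains true at $h=\infty$.

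Let $H=\sum_{j=1}^h\lambda^{-j}$. Both $1$ and $\lambda^{-h}$ are $o(H)$, so the sum above is asymptotic to $H$. The first term is $o(H)$, because $\bar x_n\ge\theta^{2n}\mathbb P[W_n>0]$ stays bounded away from zero. Since $\epsilon$ was arbitrary, (14) follows. □
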